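\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newcommand{\Hinf}{\mathcal{H}_{\infty}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\gloc}{\gamma^{\rm loc}}
\newcommand{\gmsg}{\gamma^{\rm msg}}

\begin{document}
\title{\LARGE \bf The $\Hinf$ Price of Using No Messages in Delayed Leader-Follower Integrator Networks Is at Most Polylogarithmic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study single or double integrator vehicles on an arbitrary connected graph. Each of the $n$ followers measures only its state relative to its neighbors, with a common known delay $\tau$. For velocity tracking we construct linear time-invariant (LTI) controllers, tuned to the graph, that exchange no messages and have $\Hinf$ norm $O(\tau D\log^2 n)$ from disturbances to errors. Here $D$ is the largest distance from a follower to the set of reference vehicles. This is within a factor $O(\log^3n)$ of every causal controller that relays data at one link per delay. The factor $\log^2n$ is nearly necessary: if boundedly many followers lie within two hops of the references, every LTI controller without messages has norm $\Omega(\tau(\log n/\log\log n)^2)$. On the complete binary tree, the optimal norm divided by $\tau$ is $n^{\Omega(1)}$ for static gains, $\exp(\Theta(\sqrt{\log n}))$ for look-ahead LTI controllers, $(\log n)^{2-o(1)}$ for bidirectional ones, and $\Theta(\log n)$ with messages. The squares of these bounds hold for network formation.
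\end{abstract}

\section{Introduction}

A network of cooperating vehicles has to reject disturbances using information that is relative, local and late. High gains reduce the effect of disturbances, but they also reduce the delay that the network tolerates. This paper asks how the best compromise depends on the graph and on the location of the reference vehicles.

Pirani, Hashemi, Simpson-Porco, Fidan and Khajepour \cite{source} expressed this trade-off through the extreme eigenvalues of the grounded Laplacian and applied it to $k$-nearest neighbor platoons; see also \cite{robust}. For the consensus law with a common gain, Theorems 2, 3 and 5 of \cite{source} imply that a network which is stable under delay $\tau$ has
\begin{equation}
\|G\|_\infty\ \ge\ \frac{2\tau}{\pi}\,\frac{n}{|\partial\mathcal R|},
\label{eq:old}
\end{equation}
where $n$ is the number of followers and $|\partial\mathcal R|$ is the number of links from followers to references. Robustness therefore seems to require many reference vehicles. That paper proposes directed networks with non-homogeneous gains as future work. Later results cover gain synthesis on undirected graphs \cite{zheng} and directed graphs \cite{directed}. On a directed tree with one leader the norm is the square root of its undirected value \cite{directed}, which can still be polynomial in $n$.

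Less is known for dynamic controllers. Limitations have been proved for strings \cite{seiler,middleton,patesyam}, and for the $\mathcal H_2$ norm on tori under static or locally first-order feedback \cite{bamieh,tegling}. If controllers can exchange messages fast enough, the design problem is convex \cite{funnel,rotkowitz,matni}. If each vehicle may only filter its own relative measurements, it is in general non-convex. Jensen and Bamieh \cite{jensen} compare such notions of locality and ask, for the $\mathcal H_2$ norm, whether controllers of larger order overcome the known limitations. We know of no earlier estimate, on general graphs, of the optimal $\Hinf$ norm in the non-convex problem.

We determine this optimum up to logarithmic factors, for integrator vehicles with a common delay. Call a controller \emph{local} if it is LTI and uses no messages, and let $D$ be the largest distance from a follower to the references. For velocity tracking the contributions are as follows.
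\begin{itemize}
\item On every graph a local controller achieves $O(\tau D\log^2n)$ when $\tau$ is known (Theorem \ref{thm:upper}). One achieves $O(\tau_{\max}D\log^4n)$ for all $\tau\in[0,\tau_{\max}]$ at once (Theorem \ref{thm:robust}). Thus the bottleneck in \eqref{eq:old} can be removed without new links, references or messages.
\item Messages relayed at one link per delay, even combined with nonlinearity and time variation, improve the optimum by at most $O(\log^3n)$. On trees with one reference the factor is $O(\log^2n)$ (Theorem \ref{thm:main}).
\item If boundedly many followers lie within two hops of the references, every local controller has norm $\Omega(\tau(\log n/\log\log n)^2)$ (Theorem \ref{thm:lower}). So the factor $\log^2n$ for trees is sharp up to $(\log\log n)^2$.
\item Looking backward is essential. On the complete binary tree the best look-ahead local controller has norm $\tau\exp(\Theta(\sqrt{\log n}))$ (Theorem \ref{thm:ahead}).
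\end{itemize}
The squares of these bounds hold for network formation. The controllers are tuned to the graph. As in \cite{source}, the criterion is the gain from disturbances to errors, so control effort and sensor noise are not penalized.

The construction uses the gaps between vehicles to carry information. Signaling through the plant goes back to Witsenhausen \cite{wits}, and delay compensation by prediction to Smith \cite{smith}. The lower bounds use Poisson integrals, in the tradition of the integral constraints of \cite{seiler,middleton}.

Sections \ref{sec:not} and \ref{sec:prob} give the notation and the problem, and Section \ref{sec:tools} collects the tools. Sections \ref{sec:vel} and \ref{sec:form} construct the controllers. Section \ref{sec:lower} proves the lower bounds, Section \ref{sec:ex} treats two examples, and Section \ref{sec:concl} concludes.

\section{Notations and Definitions}
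\label{sec:not}

Let $\mathcal G=\{\mathcal V,\mathcal E\}$ be a connected undirected graph, and let $\mathcal N_i$ be the set of neighbors of node $i$. The nodes are split into a nonempty set $\mathcal R$ of references and a set $\mathcal F$ of followers. We put $n=|\mathcal F|\ge4$ and $D=\max_{i\in\mathcal F}\dist(i,\mathcal R)$. Vector norms are Euclidean, matrix norms are the induced ones, and $\mathbf 1$ is the all-ones vector. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if also $b\lesssim a$. Constants $c,C>0$ may change from line to line. For a frequency $\omega$ we put $\bar\omega=\min\{1,|\omega|\}$.

The space $\Hinf$ consists of the bounded analytic functions on $\operatorname{Re}s>0$. We use the Poisson--Jensen inequality \cite[Ch.~II]{garnett} in the following form. If $\|\varphi\|_\infty\le1$ and $|\varphi(\jj\omega)|\le\eta$ for almost all $\omega\in E$, then for $\sigma>0$
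\begin{equation}
|\varphi(\sigma)|\le\eta^{\,\pi_\sigma(E)},\qquad
\pi_\sigma(E)=\frac1\pi\int_E\frac{\sigma\,d\omega}{\sigma^2+\omega^2}.
\label{eq:PJ}
\end{equation}

\section{Problem Statement}
\label{sec:prob}

\subsection{Velocity Tracking and Network Formation}

The errors obey
\begin{equation}
\frac{d^m x_i}{dt^m}=q_i+w_i\quad(i\in\mathcal F),\qquad x_i\equiv0\quad(i\in\mathcal R),
\label{eq:plant}
\end{equation}
with zero initial conditions, control $q_i$ and disturbance $w_i$. In \emph{velocity tracking}, $m=1$ and $x_i$ is the velocity error. In \emph{network formation}, $m=2$ and $x_i$ is the position error. Follower $i$ measures $x_j-x_i$ for $j\in\mathcal N_i$, and also its derivative if $m=2$, with delay $\tau>0$. Only measurements are delayed. In this respect our second-order model differs from that of \cite{source}, which delays the whole state equation.

\subsection{Controllers and Robustness Notions}

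\begin{definition}
A \emph{local controller} has the form
\begin{equation}
q_i=e^{-s\tau}\sum_{j\in\mathcal N_i}K_{ij}(s)(x_j-x_i),
\label{eq:local}
\end{equation}
where each $K_{ij}$ is a ratio of real $\Hinf$ functions and $K_{ij}(s)/s^{m-1}$ is bounded on some right half-plane. It is \emph{stabilizing} if the transfer functions from $w$ and from additive measurement errors to $x$ and $q$ are in $\Hinf$.
\end{definition}

No symmetry or sign condition is imposed on the $K_{ij}$. Let $\mathcal L_K(s)$ be the grounded Laplacian with weights $K_{ij}(s)$. The transfer matrix from $w$ to $x$ is
\[
G(s)=\big(s^mI+e^{-s\tau}\mathcal L_K(s)\big)^{-1}.
\]
We write $\gloc_m$ for the infimum of $\|G\|_\infty$ over stabilizing local controllers.

\begin{definition}
In a \emph{messaging controller}, $q_i(t)$ is any function of $t$ and of the values of $x_j-x_l$, $(j,l)\in\mathcal E$, at times up to $t-\tau(1+\dist(i,j))$. It vanishes when all these values vanish.
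\end{definition}

Thus measurements are relayed exactly, one link per delay, and may be processed nonlinearly. We write $\gmsg_m$ for the infimum of the $\mathcal L_2$ gain from $w$ to $x$ over messaging controllers with a well-defined closed loop. Clearly $\gmsg_m\le\gloc_m$. Rescaling time shows that both are proportional to $\tau^m$, so \emph{we take $\tau=1$ in all constructions and proofs}.

\section{Spanning Forests and Two Filters}
\label{sec:tools}

A \emph{spanning forest} assigns to each follower $i$ a parent $p(i)\in\mathcal N_i$, so that following parents reaches a reference, after $d_i$ steps. For followers $l,i$ write $l\preceq i$ if $l$ is $i$ or an ancestor of $i$. The subtree of $l$ is $\{i:l\preceq i\}$, and $n_l$ is its size. Sums over $c$ run over the children of the node in question.

\begin{definition}
The \emph{halving length} $H$ of a spanning forest is the least positive integer such that $n_i\le n_l/2$ whenever $l\preceq i$ and $d_i-d_l=H$.
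\end{definition}

Always $H\le n$, and a forest of shortest paths has $H\le D$. Fix a forest and put
\[
N=\lceil8\log_2n\rceil,\qquad b=\frac1{800HN}.
\]
Let $\lambda_i=\ln(n_{p(i)}/n_i)$ if $p(i)\in\mathcal F$, and $\lambda_i=0$ otherwise. For $l\preceq i$ and $k\ge0$,
\begin{equation}
\frac{n_i}{n_l}\le2^{1-(d_i-d_l)/H},\qquad
\sum_{j\succeq l,\ d_j-d_l=k}\frac{n_j}{n_l}\le1,\qquad
\sum_{a\preceq i}\lambda_a\le\ln n .
\label{eq:tree}
\end{equation}
The first inequality also gives $d_i\le HN$.

Define the subtree average $(Aw)_l=n_l^{-1}\sum_{i\succeq l}w_i$. The next lemma is Doob's maximal inequality.

\begin{lemma}
\label{lem:doob}
The vector $w^*_i=\max_{l\preceq i}(A|w|)_l$ satisfies $\|w^*\|\le2\|w\|$. In particular $\|A\|\le2$.
\end{lemma}
\begin{IEEEproof}
The set $\{w^*>\alpha\}$ is a disjoint union of subtrees on which $|w|$ has average above $\alpha$. Hence $\alpha|\{w^*>\alpha\}|\le\sum_{w_i^*>\alpha}|w_i|$. Integrating over $\alpha>0$ gives $\frac12\|w^*\|^2\le\|w^*\|\|w\|$.
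\end{IEEEproof}

The first filter undoes the delay very accurately on $[-b,b]$, and hardly amplifies at any frequency.

\begin{lemma}
\label{lem:r}
There is a function $r$, with $e^sr(s)$ real rational, stable and strictly proper, such that for $s=\jj\omega$
\begin{equation}
|r|\le\frac{2^{1/(8H)}}{|1+s|},\qquad |1-r|\lesssim N\bar\omega,\qquad
|1-r|\lesssim n^{-7}|\omega|\ \text{ if }|\omega|\le b .
\label{eq:r}
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $\beta=4b$ and $u=s/(s+\beta)$, so that $s=\beta u/(1-u)$. For $|u|<1$ we have $(1+s)e^s=\sum_{k\ge0}c_ku^k$, with $c_0=1$ and $c_k\ge0$. Put
\[
Q=\sum_{k=0}^Nc_ku^k,\qquad r=\frac{e^{-s}Q}{1+s}.
\]
The point $u_0=N/(N+1)$ corresponds to $s=\beta N$. Thus $\sum_{k\ge1}c_ku_0^k\le e^{2\beta N}-1\le4\beta N$. Since $u_0^{-N}\le e$, we get $\sum_{k=1}^Nc_k\le11\beta N$.

On the imaginary axis $|u|\le\min\{1,|\omega|/\beta\}$, so $|Q-1|\le11N\min\{\beta,|\omega|\}$. The first claim follows from $11\beta N\le(\ln2)/(8H)$, and the second from $|1-e^{-s}/(1+s)|\le2\bar\omega$. If $|\omega|\le b$, then $|u|/u_0\le2|\omega|/\beta\le\frac12$, and
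\[
|1-r|\le\sum_{k>N}c_k|u|^k\le4\beta N\cdot\frac{2|\omega|}{\beta}\,2^{-N}\lesssim n^{-7}|\omega|.
\]
\end{IEEEproof}

The second filter attenuates frequencies above $b$ by the factor $n_i/n_{p(i)}$.

\begin{lemma}
\label{lem:f}
There are functions $z$ and $f_i$, $i\in\mathcal F$, with $e^sf_i(s)$ real rational, stable and strictly proper, with the following properties. Put $g_i=(1-f_i)/s$. Then $(1+s)g_i$ and its reciprocal are in $\Hinf$, and for $s=\jj\omega$
\begin{align}
&|f_i|\le|z|\le\frac1{|1+s|},\qquad |g_i|\lesssim N+\frac{\lambda_i}{\max\{b,|\omega|\}},
\label{eq:f1}\\
&|f_i|\le e^{-\lambda_i}|z|,\qquad |z|\le e^{-\bar\omega/8}\qquad\text{if }|\omega|\ge b.
\label{eq:f2}
\end{align}
\end{lemma}
\begin{IEEEproof}
For $\theta\in[0,1]$ and $a>0$ let $\ell_{\theta,a}(s)=1-\theta s/(s+a)$. On the axis,
\[
|\ell_{\theta,a}|^2=1-\frac{(2\theta-\theta^2)\omega^2}{\omega^2+a^2},\qquad
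|1-\ell_{\theta,a}|\le\frac{\theta|\omega|}{\max\{a,|\omega|\}}.
\]
So $|\ell_{\theta,a}|\le1$, and $|\ell_{\theta,a}|\le e^{-\theta/4}$ when $|\omega|\ge a$. With $J=\lceil\log_2(1/b)\rceil\lesssim N$, define
\[
z=e^{-s}\prod_{k=0}^J\ell_{2^{-k},2^{-k}},\qquad f_i=z\,(\ell_{4\lambda_i/N,\,b})^N .
\]
The factor with $k=0$ is $1/(1+s)$, which gives the first part of \eqref{eq:f1}. The second part follows from $|1-\prod a_k|\le\sum|1-a_k|$, valid when all $|a_k|\le1$. The first part of \eqref{eq:f2} is immediate. For the second, use a factor with $2^{-k}\le\bar\omega\le2^{1-k}$.

Finally, $|f_i|\le1/|1+s|$ on the closed right half-plane, $f_i(0)=1$ and $f_i'(0)<0$. So $(1+s)g_i$ has no zero or pole there and tends to $1$ at infinity.
\end{IEEEproof}

\section{Robustness of Velocity Tracking Dynamics}
\label{sec:vel}

In this section $m=1$. Follower $i$ uses only its links to its parent and its children:
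\begin{equation}
q_i=\Big(1-\frac1{n_i}\Big)r\,q_i+\frac{f_i}{g_i}\,(x_{p(i)}-x_i)+\sum_c\frac{n_c}{n_i}\,\frac{r}{g_c}\,(x_c-x_i).
\label{eq:ctrl}
\end{equation}
By Lemmas \ref{lem:r} and \ref{lem:f}, each coefficient on the right is $e^{-s}$ times an $\Hinf$ function, and $r\to0$ at infinity. Solving for $q_i$ therefore gives a local controller.

\subsection{Stability and Robustness to Disturbances}

\begin{theorem}
\label{thm:upper}
For any spanning forest with halving length $H$, the controller \eqref{eq:ctrl}, scaled to the delay $\tau$, is stabilizing and satisfies $\|G\|_\infty\lesssim\tau H\ln^2n$. In particular, on every connected graph,
\[
\gloc_1\lesssim\tau D\ln^2n .
\]
\end{theorem}

\begin{IEEEproof}
We prove the more precise bound
\begin{equation}
\|G(\jj\omega)\|\lesssim N^2\min\{H,\bar\omega^{-2}\}.
\label{eq:freq}
\end{equation}

\emph{Step 1: the closed loop.} Put $y_i=(x_i-f_ix_{p(i)})/g_i$. Since $1-f_i=sg_i$,
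\[
\frac{f_i}{g_i}(x_{p(i)}-x_i)=sx_i-y_i,\qquad \frac{x_c-x_i}{g_c}=y_c-sx_i .
\]
Substitute these and $q_i=sx_i-w_i$ in \eqref{eq:ctrl}. As $\sum_cn_c=n_i-1$, the terms in $sx_i$ cancel. This leaves
\begin{equation}
y_i=r\sum_c\frac{n_c}{n_i}y_c+\Big(1-r+\frac r{n_i}\Big)w_i,\qquad
x_i=f_ix_{p(i)}+g_iy_i .
\label{eq:passes}
\end{equation}
The first recursion runs up from the leaves and the second runs down from the references. Their coefficients are in $\Hinf$, as are $sf_i$ and $sg_i$. So the maps from $w$ to $x$, $sx$ and $q=sx-w$ are in $\Hinf$. An error added to the right side of \eqref{eq:ctrl} is just added to the first recursion. Hence the controller is stabilizing.

Let $(Uy)_i=\sum_c(n_c/n_i)y_c$. Since $(Aw)_i=(UAw)_i+w_i/n_i$, the first recursion says $(I-rU)(y-Aw)=(1-r)(w-Aw)$. The second says $x=Xy$, where
\[
X_{il}=g_l\prod_{l\prec a\preceq i}f_a\quad(l\preceq i),\qquad X_{il}=0\quad\text{otherwise}.
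\]
Therefore
\begin{equation}
G=XA+Z(I-A),\qquad Z=(1-r)X(I-rU)^{-1}.
\label{eq:G}
\end{equation}
The $(l,j)$ entry of $(I-rU)^{-1}$ is $(n_j/n_l)r^{d_j-d_l}$ if $l\preceq j$, and zero otherwise. As $\|I-A\|\le3$, it suffices to bound $XA$ and $Z$ at $s=\jj\omega$.

\emph{Step 2: the term $XA$.} We have $|(XAw)_i|\le w_i^*\sum_l|X_{il}|$. By \eqref{eq:tree} and \eqref{eq:f1},
\[
\sum_l|X_{il}|\le\sum_{l\preceq i}|g_l|\lesssim Nd_i+\frac{\ln n}b\lesssim HN^2 .
\]
If $|\omega|\ge b$, then \eqref{eq:f2} also gives $\sum_l|X_{il}|\le\sum_{l\preceq i}|g_l||z|^{d_i-d_l}\lesssim N/\bar\omega$. If $|\omega|\le b$, then $H\le\bar\omega^{-2}$. By Lemma \ref{lem:doob}, $XA$ obeys the bound in \eqref{eq:freq} in both cases.

\emph{Step 3: the term $Z$ for $|\omega|\le b$.} Put
\[
\xi=\frac{2^{-1/(8H)}}{|1+s|},\qquad \Xi=\frac1{1-\xi}\lesssim\min\{H,\bar\omega^{-2}\}.
\]
At every frequency, for $l\preceq j$ and $k=d_j-d_l$, the bounds \eqref{eq:tree}, \eqref{eq:r} and \eqref{eq:f1} give
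\begin{equation}
(n_j/n_l)^{1/2}\max\{|r|,|z|\}^k\le\sqrt2\,\xi^k .
\label{eq:decay}
\end{equation}
In particular the entries of $(I-rU)^{-1}$ have modulus at most $\sqrt2$. For $|\omega|\le b$, Step 2 and \eqref{eq:r} then give $|Z_{ij}|\lesssim n^{-7}HN^2$. Hence $\|Z\|\lesssim1$.

\emph{Step 4: the term $Z$ for $|\omega|\ge b$.} Let $\alpha_l=|1-r||g_l|$, so that $\alpha_l\lesssim N^2\bar\omega+N\lambda_l$. The factors $e^{-\lambda_a}$ in \eqref{eq:f2} telescope, and
\[
|Z_{ij}|\le\sum_{l\preceq i,\ l\preceq j}\alpha_l\,\frac{n_i}{n_l}|z|^{d_i-d_l}\,\frac{n_j}{n_l}|r|^{d_j-d_l}.
\]
Summing level by level, with \eqref{eq:tree}, \eqref{eq:f2} and \eqref{eq:decay}, we obtain
\[
\sum_{j\succeq l}\Big(\frac{n_j}{n_l}\Big)^{3/2}|r|^{d_j-d_l}\lesssim\Xi,\qquad
\sum_{i\succeq l}\Big(\frac{n_i}{n_l}\Big)^{3/2}|z|^{d_i-d_l}\lesssim\min\{\Xi,\bar\omega^{-1}\}.
\]
The first estimate and $n_i/\sqrt{n_l}\le\sqrt{n_i}$ give
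\[
\sum_j|Z_{ij}|\sqrt{n_j}\lesssim\Xi\sqrt{n_i}\sum_{l\preceq i}(N^2\bar\omega+N\lambda_l)|z|^{d_i-d_l}\lesssim N^2\Xi\sqrt{n_i}.
\]
The second estimate and \eqref{eq:decay} give
\[
\sum_i|Z_{ij}|\sqrt{n_i}\lesssim\sqrt{n_j}\sum_{l\preceq j}\xi^{d_j-d_l}(N^2+N\lambda_l\Xi)\lesssim N^2\Xi\sqrt{n_j}.
\]
Schur's test with weights $\sqrt{n_i}$ yields $\|Z\|\lesssim N^2\Xi$. This proves \eqref{eq:freq}.
\end{IEEEproof}

\begin{remark}
The signal $y_i$ acts as a message, which the parent reads from the gap to $i$. At low frequencies it is almost exactly the mean disturbance in the subtree of $i$. A disturbance at $i$ is thus divided by $n_i$ before it is copied to $n_i$ vehicles. At high frequencies the delay spoils this averaging, and the filters $f_i$ stop the copying.
\end{remark}

\subsection{Robustness to Time Delay}

As in \cite{source}, we now ask for stability over a whole interval of delays.

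\begin{theorem}
\label{thm:robust}
For every $\tau_{\max}>0$ there are filters $K_{ij}$ such that \eqref{eq:local} is stabilizing for every common constant delay $\tau\in[0,\tau_{\max}]$, with $\|G\|_\infty\lesssim\tau_{\max}H\ln^4n$.
\end{theorem}
\begin{IEEEproof}
Let $G$ be the closed loop of \eqref{eq:ctrl} at unit delay. We claim that
\begin{equation}
|\omega|\,\|I-\jj\omega G(\jj\omega)\|\lesssim N^2.
\label{eq:comp}
\end{equation}
For $|\omega|\le4$ this follows from \eqref{eq:freq}. For $|\omega|\ge4$, write $sX=(I-P)^{-1}\diag(1-f_i)$, where the only nonzero entries of $P$ are $P_{i,p(i)}=f_i$. The columns of $P$ have disjoint supports, so \eqref{eq:f2} gives $\|P\|\le|z|\le1/|\omega|$. Also $\|U\|\le1$ and $|r|\le2/|\omega|$. Hence $sX$ and $(1-r)(I-rU)^{-1}$ are both $I+O(1/|\omega|)$. By \eqref{eq:G} so is $sG$, which proves \eqref{eq:comp}.

If the delay is changed from $1$ to $1-\delta$, with $0\le\delta\le1$, every closed-loop map to $x$ is multiplied on the left by
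\[
\big(I+(e^{s\delta}-1)(I-sG)\big)^{-1}.
\]
Now $I-sG\in\Hinf$, and $e^s(I-sG)=G\mathcal L_K$ is bounded on some right half-plane. So $(e^{s\delta}-1)(I-sG)\in\Hinf$. By \eqref{eq:comp} its norm is at most $\frac12$ for $\delta\le\delta_0=c/N^2$. For these $\delta$ the controller remains stabilizing, and the norm at most doubles.

Design \eqref{eq:ctrl} for the delay $\tau_0=\tau_{\max}/\delta_0$, and multiply each $K_{ij}$ by $e^{-s(\tau_0-\tau_{\max})}$. The total delay then lies in $[(1-\delta_0)\tau_0,\tau_0]$, and the norm is $\lesssim\tau_0HN^2$.
\end{IEEEproof}

\section{Robustness of Network Formation Dynamics}
\label{sec:form}

A small-gain argument carries these results to $m=2$.

\begin{proposition}
\label{prop:square}
If a linear controller stabilizes velocity tracking with norm at most $\gamma$, then applying it to the signals $v_i=\dot x_i+x_i/(2\gamma)$ stabilizes network formation with norm at most $4\gamma^2$.
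\end{proposition}
\begin{IEEEproof}
Let $\varepsilon=1/(2\gamma)$. Then $\dot v=q+w+\varepsilon\dot x$, and $\dot x=\frac{s}{s+\varepsilon}v$. This is the velocity tracking loop with an added stable feedback of gain $\varepsilon$. It is stable by the small-gain theorem, and $\|v\|_{\mathcal L_2}\le2\gamma\|w\|_{\mathcal L_2}$. Finally $x=v/(s+\varepsilon)$, and this filter has gain $2\gamma$.
\end{IEEEproof}

\begin{corollary}
\label{cor:form}
For every spanning forest, $\gloc_2\lesssim(\tau H\ln^2n)^2$. Moreover, a single choice of filters gives formation norm $\lesssim(\tau_{\max}H\ln^4n)^2$ for all common delays $\tau\in[0,\tau_{\max}]$.
\end{corollary}

\section{Limits on Robustness}
\label{sec:lower}

From now on $m\in\{1,2\}$.

\subsection{Controllers with Messages}

The benchmark comes from an elementary argument about finite propagation speed.

\begin{proposition}
\label{prop:msg}
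We have $\gmsg_m\lesssim(\tau D)^m$. Conversely, let $\emptyset\ne S\subseteq W\subseteq\mathcal F$, and let $\rho\ge1$ be an integer with $\dist(S,\mathcal V\setminus W)\ge\rho$. Then
\begin{equation}
\gmsg_m\gtrsim(\tau\rho)^m\sqrt{|S|/|W|}.
\label{eq:cone}
\end{equation}
In particular $\gmsg_m\gtrsim\tau^m$.
\end{proposition}
\begin{IEEEproof}
Let $d=\dist(i,\mathcal R)$. By summing differences along a shortest path, follower $i$ knows $x_i(t-d)$. For $m=1$ let $q_i(t)=-ax_i(t-d)$ with $a=1/(2d)$. This loop is stable since $ad<\pi/2$. Its gain is $2d$, because
\begin{equation}
|\jj\omega+ae^{-\jj\omega d}|^2=\omega^2+a^2-2a\omega\sin(\omega d)\ge a^2 .
\label{eq:scalar}
\end{equation}
Proposition \ref{prop:square} covers $m=2$.

For the converse, let $w_i(t)=1$ for $i\in W$ and $t\in[0,\rho]$, and let $w$ vanish otherwise. We claim that for $k\le\rho$, if $\dist(i,\mathcal V\setminus W)\ge k$, then $q_i=0$ on $[0,k]$. Indeed, during this interval an edge $(j,l)$ with $\dist(i,j)=h$ is seen only up to time $k'=k-1-h$. If $k'\le0$, its data vanish. Otherwise both ends are at distance at least $k'$ from $\mathcal V\setminus W$, and by induction $x_j=x_l=t^m/m!$ on $[0,k']$. This proves the claim. Thus $x_i=t^m/m!$ on $[0,\rho]$ for all $i\in S$, which gives \eqref{eq:cone}. For the last statement take $S=W=\mathcal F$ and $\rho=1$.
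\end{IEEEproof}

\begin{theorem}
\label{thm:main}
For every connected graph and every nonempty set of references,
\[
\Big(\frac{\tau D}{\ln n}\Big)^m\lesssim\gmsg_m\le\gloc_m\lesssim(\tau D\ln^2n)^m .
\]
Hence $\gloc_m\lesssim(\ln n)^{3m}\gmsg_m$. If $\mathcal G$ is a tree with one reference, then $\gloc_m\lesssim(\ln n)^{2m}\gmsg_m$.
\end{theorem}
\begin{IEEEproof}
The upper bound is Theorem \ref{thm:upper} with Corollary \ref{cor:form}. For the lower bound, let $M=\lceil\log_2n\rceil$ and $\rho=\lfloor(D-1)/M\rfloor$. If $\rho=0$, use $\gmsg_m\gtrsim1$. Otherwise let $W_k=\{i:\dist(i,\mathcal R)>k\rho\}$. Since $|W_0|\le2^M$ and $W_M\ne\emptyset$, some $k<M$ has $|W_{k+1}|\ge|W_k|/2$. Apply \eqref{eq:cone} with $S=W_{k+1}$ and $W=W_k$.

A tree with one reference has a unique spanning forest. By minimality of $H$ there are $l\preceq i$ with $d_i-d_l=H-1$ and $n_i>n_l/2$. Let $W$ and $S$ be their subtrees and let $\rho=H$. Then \eqref{eq:cone} gives $\gmsg_m\gtrsim H^m$, while $\gloc_m\lesssim(H\ln^2n)^m$.
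\end{IEEEproof}

\begin{remark}
Up to logarithms, placing reference vehicles is therefore a covering problem. To reach velocity tracking level $\gamma$, it suffices that every follower be within $c\gamma/(\tau\ln^2n)$ hops of a reference. It is necessary that every follower be within $C\gamma\ln n/\tau$ hops.
\end{remark}

\subsection{Local Controllers}

Fix a stabilizing local controller and put $\gamma=\max\{2,\|G\|_\infty\}$. Since $\|G\|_\infty\gtrsim1$, it suffices to bound $\gamma$ from below. The delay enters through the following lemma.

\begin{lemma}
\label{lem:delay}
There is an absolute constant $C\ge2$ such that $\|I-\sigma^mG(\sigma)\|\le\frac12$ for all real $\sigma\ge\sigma_0:=C\ln\gamma$.
\end{lemma}
\begin{IEEEproof}
The function $e^s(I-s^mG)/(1+s)^m$ is analytic for $\operatorname{Re}s>0$ and bounded on vertical strips. It equals $G\mathcal L_K/(1+s)^m$, which is bounded on some right half-plane. So it lies in $\Hinf$, and its boundary values show that its norm is at most $1+\gamma$. Thus $\|I-\sigma^mG(\sigma)\|\le(1+\gamma)(1+\sigma)^me^{-\sigma}$.
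\end{IEEEproof}

\begin{theorem}
\label{thm:lower}
Suppose that at most $\nu$ followers lie within two hops of $\mathcal R$. There is $c_\nu>0$, depending only on $\nu$, such that:
\begin{enumerate}
\item[(i)] every stabilizing local controller has
\[
\|G\|_\infty\ge c_\nu\,\tau^m\Big(\frac{\ln n}{\ln\ln n}\Big)^{2m};
\]
\item[(ii)] if moreover $\sum_{j\in\mathcal N_i\cap\mathcal R}K_{ij}$ is rational of degree at most $\mu$ for each $i$, then $\|G\|_\infty\ge c_\nu\tau^m n^{c_\nu/(\mu+1)}$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Let $V_k$ be the set of followers within $k$ hops of $\mathcal R$. The vector $\kappa=e^{-s}\mathcal L_K\mathbf1$ has entries $e^{-s}\sum_{j\in\mathcal N_i\cap\mathcal R}K_{ij}$, so it is supported on $V_1$. Define
\[
T=1-\frac{s^m}n\mathbf1^{\top}G\mathbf1=\frac1n\mathbf1^{\top}G\kappa .
\]
This is the mean response of the followers to a common motion of the references. It satisfies
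\begin{equation}
|1-T|\le\gamma|s|^m,\qquad |T|\le\gamma\|\kappa\|/\sqrt n .
\label{eq:T}
\end{equation}
In particular $|T|\ge\frac12$ on $(0,\sigma_1]$, where $\sigma_1=\frac12\gamma^{-1/m}$.

Let $B$ be the principal submatrix of $G$ on $V_2$. The rows of $G^{-1}$ indexed by $V_1$ are supported on $V_2$. They are therefore also rows of $B^{-1}$, wherever $B$ is invertible. Since $\kappa=(G^{-1}-s^mI)\mathbf1$,
\begin{equation}
\|\kappa\|\le\sqrt\nu\,\big(\|B^{-1}\|+|s|^m\big).
\label{eq:kappa}
\end{equation}
By Lemma \ref{lem:delay}, $\|B(\sigma)^{-1}\|\le2\sigma^m$ for $\sigma\ge\sigma_0$. So $\det B$ is not identically zero, and the bound on $T$ from \eqref{eq:T} and \eqref{eq:kappa} holds almost everywhere on the axis.

\emph{(i)} We may assume that $n$ is large in terms of $\nu$ and that $\gamma\le(\ln n)^4$. We first show that
\[
E=\{\omega\in[-1,1]:|T(\jj\omega)|\ge n^{-1/8}\}
\]
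has small measure. On $E$, \eqref{eq:T} and \eqref{eq:kappa} give $\|B^{-1}\|\ge n^{1/4}$. Hence $\varphi=\det(B/\gamma)$, which has norm at most $1$, satisfies $|\varphi|\le n^{-1/4}$ on $E$. On the other hand $|\varphi(\sigma_0)|\ge(2\gamma\sigma_0^m)^{-\nu}$, and $\pi_{\sigma_0}(E)\ge|E|/(2\pi\sigma_0)$. By \eqref{eq:PJ},
\[
|E|\le a_0:=\frac{C\nu(\ln\ln n)^2}{\ln n}.
\]
Next consider $\psi=\frac12T/(1+\gamma^{1/m}s)^m$. By \eqref{eq:T}, $\|\psi\|_\infty\le1$ and $|\psi(\sigma_1)|\ge\frac19$. Let $a=\max\{a_0,\sigma_1\}\le1$. The set $[-a,a]\setminus E$ has measure at least $a$, so its $\pi_{\sigma_1}$-measure is at least $\sigma_1/(2\pi a)$. On it $|\psi|\le n^{-1/8}$. By \eqref{eq:PJ} again,
\[
\frac{\sigma_1}{2\pi a}\cdot\frac{\ln n}8\le\ln9 .
\]
For large $n$ this excludes $a=\sigma_1$. Thus $\sigma_1\lesssim a_0/\ln n$, which is (i).

\emph{(ii)} Write $e^s\kappa=\Pi/\Delta$, where the vector polynomial $\Pi$ and the scalar polynomial $\Delta$ have degree at most $d=\nu\mu$. By \eqref{eq:T} and \eqref{eq:kappa},
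\[
\|\Pi\|\ge\frac{\sqrt n}{2\gamma}|\Delta|\ \text{ on }I_1=[0,\sigma_1],\qquad
\|\Pi\|\le\sqrt\nu\,\gamma^C|\Delta|\ \text{ on }I_0=[\sigma_0,2\sigma_0].
\]
By Chebyshev's growth bound, the maximum norm of a polynomial of degree at most $d$ on $[0,2\sigma_0]$ is at most $(8\sigma_0/|I|)^d$ times that on a subinterval $I$. Therefore
\[
\frac{\sqrt n}{2\gamma}\max_{I_1}|\Delta|\le8^d\max_{I_0}\|\Pi\|
\le8^d\sqrt\nu\,\gamma^C\Big(\frac{8\sigma_0}{\sigma_1}\Big)^d\max_{I_1}|\Delta| .
\]
So $n\le\gamma^{C\nu(\mu+1)}$, which gives (ii).
\end{IEEEproof}

\begin{remark}
Take a path consisting of one reference and two followers, and attach $n-2$ leaves to the last follower. Here $D=3$ and $\nu=2$. So $\gmsg_1\asymp\tau$, whereas $\gloc_1=\tau(\ln n)^{2-o(1)}$. The power of the logarithm in Theorem \ref{thm:upper}, and in the tree case of Theorem \ref{thm:main}, cannot be lowered.
\end{remark}

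\section{Examples}
\label{sec:ex}

\subsection{The Binary Tree}

Let $\mathcal B_D$ be the complete binary tree with $D\ge3$ levels, with one reference attached to its root. Then $n=2^D-1$, $H=1$ and $\nu=3$. A local controller is \emph{look-ahead} if $K_{ij}=0$ for all $j\ne p(i)$.

\begin{theorem}
\label{thm:ahead}
On $\mathcal B_D$, the infimum of $\|G\|_\infty$ over stabilizing look-ahead controllers lies between $c\tau^me^{c\sqrt{\ln n}}$ and $\tau^me^{C\sqrt{\ln n}}$.
\end{theorem}

\begin{IEEEproof}
\emph{Lower bound.} For such a controller $x_i=T_ix_{p(i)}+G_{ii}w_i$, where $T_i=1-s^mG_{ii}$. Call node $i$ \emph{$u$-flat} if $|1-T_i|\le\frac14$ on the real interval $(0,u]$. Every node is $u_0$-flat, with $u_0=(4\gamma)^{-1/m}$. By Lemma \ref{lem:delay}, no node is $\sigma_0$-flat.

Suppose that node $l$ has at least $k$ levels below it, and that its descendants in the next $k$ levels are $u$-flat, where $u\le\sigma_0$. On $(0,u]$, column $l$ of $G$ then has $2^k$ entries of modulus at least $(3/4)^k|G_{ll}|$. Hence $|G_{ll}|\le\gamma(8/9)^{k/2}$ there.

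The map $\zeta\mapsto\sqrt{\zeta^2+u^2}$ sends the right half-plane into itself, and the segment $(-\jj u,\jj u)$ onto $(0,u]$. Apply \eqref{eq:PJ} to $G_{ll}(\sqrt{\zeta^2+u^2})/\gamma$, noting that $\pi_\zeta([-u,u])\ge\frac12$ for $0<\zeta\le u$. We get $|G_{ll}|\le\gamma(8/9)^{k/4}$ on $(0,\sqrt2u]$. If $k=\lceil C\ln\gamma\rceil$ with $C$ large, it follows that $l$ is $\sqrt2u$-flat.

So the flat interval grows by a factor $\sqrt2$ every $k$ levels as we move up from the leaves. It never reaches $\sigma_0$, whence $D\le k\lceil2\log_2(\sigma_0/u_0)\rceil\lesssim\ln^2\gamma$.

\emph{Upper bound.} By Proposition \ref{prop:square} we may take $m=1$. We use geometrically separated bandwidths; compare the heterogeneous string designs of \cite{pates}. Let $h=\lceil\sqrt D\rceil\ge2$, and take the maximally flat filter
\[
\Phi(s)=(1+s)^{1-2h}\sum_{k=0}^{h-1}\binom{2h-1}{k}s^k .
\]
On the axis, $|\Phi|\le4^h\min\{1,|s|^{-h}\}$ and $|1-\Phi|\le4^h\min\{1,|s|^h\}$. Let $r$ and $b$ be as in Lemma \ref{lem:r}, and let $b_k=64^{-k}b$. Nodes at depth $d$ use $T_d=r\,\Phi(s/b_k)$ if $d=kh$ for an integer $k$, and $T_d=r$ otherwise. This is realized by $K_{i,p(i)}=e^ssT_d/(1-T_d)$. It is stabilizing because $T_d$, $sT_d$ and $(1-T_d)/s$ are in $\Hinf$.

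Put $\eta_k=|\omega|/b_k$ and $\phi_k=2^h|\Phi(\jj\eta_k)|$. Then $\phi_k\le8^h$ always, and $\phi_k\le1$ if $\eta_k\ge8$. Since $\sqrt2|r|\le2$, the block of $G$ from depth $d$ to depth $d'\ge d$ has norm
\[
\frac{|1-T_d|}{|\omega|}\prod_{d<a\le d'}\sqrt2\,|T_a|\ \le\ 2^h\,\frac{|1-T_d|}{|\omega|}\,\Lambda,\qquad
\Lambda=\prod_{d<kh\le d'}\phi_k .
\]
Here $|1-T_d|\le|1-r|+2|1-\Phi(\jj\eta_k)|$, where the second term is present only if $d=kh$.

For the first term, $\Lambda\le1$ if $|\omega|\ge b$, and $\Lambda\le8^D\lesssim n^3$ always. By \eqref{eq:r}, $|1-r|\Lambda/|\omega|\lesssim N$ at all frequencies.

For the second term, let $p$ be the number of indices $k'$ in the product $\Lambda$ with $\eta_{k'}<8$. If $p=0$, then $|1-\Phi|\Lambda/|\omega|\le4^h/b_k$. If $p\ge1$, then $\eta_k\le8\cdot64^{-p}$, and
\[
|1-\Phi|\Lambda/|\omega|\le4^h\eta_k^{h-1}8^{hp}/b_k\le32^h/b_k .
\]
As $k\le h$, each of the at most $D^2$ blocks has norm $e^{O(h)}$. Hence so does $G$.
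\end{IEEEproof}

Table \ref{tab} collects the results for $\mathcal B_D$. Its last row uses \eqref{eq:cone} with $W=\mathcal F$, $S$ the set of leaves, and $\rho=D$.

\begin{table}[h]
\centering
\caption{Optimal velocity tracking gain on $\mathcal B_D$, divided by $\tau$.}
\label{tab}
\begin{tabular}{l l l}
\hline
Controllers & Gain & Source\\
\hline
Common static gain & $\Omega(n)$ & \eqref{eq:old}\\
Arbitrary static gains & $n^{\Omega(1)}$ & Theorem \ref{thm:lower}(ii)\\
Local, look-ahead & $\exp(\Theta(\sqrt{\ln n}))$ & Theorem \ref{thm:ahead}\\
Local, bidirectional & $(\ln n)^{2-o(1)}$ & Theorems \ref{thm:upper} and \ref{thm:lower}(i)\\
With messages & $\Theta(\ln n)$ & Proposition \ref{prop:msg}\\
\hline
\end{tabular}
\end{table}

\subsection{$k$-Nearest Neighbor Platoons}

On the platoons of \cite{source} no logarithms are needed: $\gloc_m\asymp\gmsg_m\asymp(\tau D)^m$ for every $k$ and every arrangement of references.

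For the upper bound, let each follower track, with gain $\frac12$, the vehicle $k$ places closer to a nearest reference, or that reference if it is within range. The followers split into disjoint chains of length at most $D$. By \eqref{eq:scalar}, each link has gain at most $1$ and each disturbance enters with gain at most $2$. So $\|G\|_\infty\le2D$ for $m=1$, and Proposition \ref{prop:square} covers $m=2$.

For the lower bound, assume $D\ge3$ and take a follower at distance $D$ from $\mathcal R$. Let $W$ and $S$ be the balls around it of radii $D-1$ and $\lfloor(D-1)/2\rfloor$. Then $|W|\le3|S|$, and \eqref{eq:cone} applies with $\rho=\lceil D/2\rceil$. For $D\le2$, use $\gmsg_m\gtrsim\tau^m$.

\section{Summary and Conclusions}
\label{sec:concl}

For integrator vehicles with a common measurement delay, the optimal trade-off between delay and disturbance amplification is set, up to logarithmic factors, by the distance to the reference vehicles. LTI controllers that use only relative measurements attain it, up to such factors, on every connected graph (Theorems \ref{thm:upper}--\ref{thm:main}). On the binary tree they can do so only by looking backward as well as ahead, and rational controllers must also have growing order (Theorems \ref{thm:lower} and \ref{thm:ahead}). The worst ratio $\gloc_1/\gmsg_1$ is $(\ln n)^{2-o(1)}$ over trees with one reference. Over all graphs we have shown only that its exponent lies between $2$ and $3$. That gap remains open, as do the effects of sensor noise and of unknown delays that differ between links.

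\end{document}
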